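# Sharp Conditions for Almost Sure Convergence of Distributed Clipped Stochastic Gradient Descent with Growing Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how fast the clipping threshold must grow for distributed clipped stochastic gradient descent to converge without being tuned to the problem. The local objective functions are smooth and convex, the solution set is bounded, the network is time-varying, and the noise has a finite $p$-th moment with $p\in(1,2]$. For step sizes $\eta t^{-\kappa}$ and thresholds $\lambda t^{\alpha}$ with $0<\alpha<\kappa\le 1$ and arbitrary $\eta,\lambda>0$, a single agent always converges. We prove that a network converges almost surely on every problem if and only if $2\alpha+\kappa\ge 1$. If all local functions are bounded below, the exact condition becomes $(3p-1)\alpha+\kappa\ge1$. Below these lines, two explicit examples with three agents in the plane show that the states can escape to infinity, although the threshold tends to infinity and the agents reach consensus.

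## 1 Introduction

Consensus-based gradient methods allow a network of agents to minimize the average of private objective functions using local communication only [1]. When the gradients are corrupted by heavy-tailed noise, it is common to clip them. Clipping introduces a bias, so the threshold is increased with the number of iterations. In centralized convex optimization, this yields the rate $T^{-(p-1)/p}$ up to logarithmic factors [2, 3].

Yang, Lu and Wang [4] study the distributed method with thresholds $\lambda t^\alpha$ and step sizes of order $t^{-\kappa}/\log^2t$, without assuming bounded gradients. They obtain the high probability rate $T^{-(p-1)/(2p)}$ up to logarithmic factors. The horizon need not be known. However, the initial threshold $\lambda$ must dominate a quantity involving the smoothness constant, the initial distance to a solution, the network error, and the local gradients at that solution. Since the threshold tends to infinity anyway, it is natural to ask: *does a growing threshold always make up for an initial value that is too small?*

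Earlier work does not answer this question. Sun et al. [5] prove almost sure convergence of a projected variant for arbitrary constants. They assume bounded gradients, which a growing threshold automatically overtakes. Armacki, Cai and Sayed [6] obtain optimal nonconvex rates with linear speed-up. They assume $\|\nabla f_i\|^2\le A^2+B^2\|\nabla f\|^2$ and tune the threshold to $A$, $B$ and the horizon.

The negative results we know of concern fixed thresholds. A fixed threshold creates spurious equilibria [7–9], and under skewed noise it can push even a single agent away from the solution [10]. Boudou et al. [11] show that non-affine aggregation rules, including clipping, do not preserve monotonicity. Table 1 lists the closest positive results.

**Table 1.** Guarantees for distributed clipped methods under heavy-tailed noise.

| Ref. | Problem class | Tuned constants | Condition on exponents | Guarantee |
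|---|---|---|---|---|
| [5] | Convex, bounded gradients | No | Sufficient, requires $\kappa>\alpha+\frac12$ | Almost sure |
| [4] | Smooth convex | Yes | Sufficient: $\kappa\ge\max\{\alpha+\frac12,1-(p-1)\alpha\}$ | High probability |
| [6] | Smooth, heterogeneity bound | Yes | Fixed horizon | High probability, expectation |
| **This work** | Smooth convex, bounded solution set | No | **Exact** for $\alpha<\kappa$: $2\alpha+\kappa\ge1$ | Almost sure |
| **This work** | As above, each $f_i$ bounded below | No | **Exact** for $\alpha<\kappa$: $(3p-1)\alpha+\kappa\ge1$ | Almost sure |

We show that the answer is yes for one agent and no for a network. The states can move outward so fast that the local gradients stay above the threshold forever. This happens without noise. Under heavy-tailed noise, it happens even when all local functions have a common minimizer. We determine exactly which polynomial schedules prevent the escape, including the critical ones. To our knowledge, both the escape and the two boundaries are new. As a by-product, an untuned schedule attains the exponent $(p-1)/p$ almost surely.

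Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 constructs the examples, and Section 5 concludes. The proofs are collected in Section 6.

**Notations:** We write $[N]=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, the distance to a set is $\operatorname{dist}$, and $\Pi_\Omega$ is the projection onto a closed convex set $\Omega$. Sums and maxima over $i$ or $j$ run over $[N]$.

## 2 Preliminaries and Problem Formulation

### 2.1 Distributed Optimization with Heavy-tailed Gradient Noise

A network of $N$ agents is to solve
$$\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1N\sum_i f_i. \tag{1}$$
At time $t$, agent $i$ holds a state $x_{i,t}$ and observes $g_{i,t}+\xi_{i,t}$, where $g_{i,t}=\nabla f_i(x_{i,t})$. The initial states are deterministic, and $\mathcal F_t$ is the $\sigma$-field generated by the noise before time $t$.

**Assumption 1.** For some $p\in(1,2]$ and $\sigma\ge0$, we have $\mathbb E[\xi_{i,t}|\mathcal F_t]=0$ and $\mathbb E[\|\xi_{i,t}\|^p|\mathcal F_t]\le\sigma^p$.

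**Assumption 2.** Each $f_i$ is convex and has an $L$-Lipschitz gradient. The set $X^*$ of minimizers of $f$ is nonempty and bounded.

We write $f^*=\min f$. Assumption 2 implies $\liminf_{\|x\|\to\infty}f(x)/\|x\|>0$.

**Assumption 3.** The weight matrices $W_t$ are doubly stochastic with positive diagonals, and their nonzero entries are bounded below by a positive constant. For some $B$, the union of the graphs of any $B$ consecutive matrices is strongly connected.

Let $\Phi(t,s)=W_{t-1}\cdots W_s$ for $t>s$, and let $\Phi(s,s)=I$.

**Lemma 1** ([12]; see [4, Lemma 1]). *Under Assumption 3, there are $\gamma>0$ and $\beta\in(0,1)$ such that $|[\Phi(t,s)]_{ij}-\frac1N|\le\gamma\beta^{t-s}$ for all $i,j$ and $t\ge s\ge1$.*

### 2.2 Distributed Algorithm with a Growing Threshold

The algorithm of [4] is
$$\tilde g_{i,t}=\operatorname{clip}_{\lambda_t}(g_{i,t}+\xi_{i,t}),\qquad x_{i,t+1}=\sum_j[W_t]_{ij}x_{j,t}-\eta_t\tilde g_{i,t}, \tag{2}$$
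where $\operatorname{clip}_\lambda(g)=\lambda g/\max\{\lambda,\|g\|\}$. The average $\bar x_t=\frac1N\sum_ix_{i,t}$ satisfies
$$\bar x_{t+1}=\bar x_t-\frac{\eta_t}N\sum_i\tilde g_{i,t}. \tag{3}$$
We say that the algorithm *converges* if $\operatorname{dist}(x_{i,t},X^*)\to0$ almost surely for every $i$ and all initial states.

**Assumption 4.** The sequences $\eta_t$ and $\lambda_t$ are deterministic and positive, and $\lambda_t$ is nondecreasing. Moreover, $\lambda_t\to\infty$, $\sum_t\eta_t=\infty$ and $\eta_t\lambda_t\log^2t\to0$.

**Remark 1.** Assumption 4 involves no parameter of the problem. It does not require $\sum_t\eta_t^2\lambda_t^2<\infty$, which is used in [4, 5].

## 3 Main Results

We treat two classes of problems together. The class $\mathcal P_1$ contains all problems satisfying Assumptions 1–3 for a fixed $p$. The class $\mathcal P_p$ contains those in which every $f_i$ is also bounded below. For $r\in\{1,p\}$, the relevant quantity is
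$$S_t=\sum_{s=1}^t\eta_s\lambda_s^{1-r}. \tag{4}$$

We begin with the standard bound on the network error $D_t=\max_i\|x_{i,t}-\bar x_t\|$ (compare [4, Lemma 2]).

**Lemma 2.** *Under Assumptions 3 and 4,*
$$D_t\le N\gamma\Big(\beta^{t-1}D_1+\sum_{l=1}^{t-1}\beta^{t-1-l}\eta_l\max_j\|\tilde g_{j,l}\|\Big).$$
*In particular, $D_t\to0$ at a deterministic rate that depends on the initial states only through $D_1$.*

*Proof:* See Appendix 6.1.

The usual estimate of the clipping bias [2] requires $\|g_{i,t}\|\le\lambda_t/2$, which is not available here. Instead, we compare the mean clipped gradient with a scalar multiple of $g_{i,t}$. A direct comparison with the unclipped gradient is also avoided in [13]. Let
$$c_{i,t}=\mathbb E\Big[\frac{\lambda_t}{\max\{\lambda_t,\|g_{i,t}+\xi_{i,t}\|\}}\,\Big|\,\mathcal F_t\Big].$$

**Lemma 3.** *Under Assumption 1, whatever the size of $g_{i,t}$,*

(a) $\|\mathbb E[\tilde g_{i,t}|\mathcal F_t]-c_{i,t}g_{i,t}\|\le\sigma^p\lambda_t^{1-p}$;

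(b) $\lambda_t/(\max\{\lambda_t,\|g_{i,t}\|\}+\sigma)\le c_{i,t}\le1$;

(c) $\mathbb E\big[\|\tilde g_{i,t}-\mathbb E[\tilde g_{i,t}|\mathcal F_t]\|^2\,\big|\,\mathcal F_t\big]\le2\sigma^p\lambda_t^{2-p}$.

*Proof:* See Appendix 6.2.

Next, we absorb the random fluctuations into a change of variables. Averaging noise over blocks is standard in stochastic approximation [14]. Here the blocks are chosen so that the remaining error has the same order as the bias.

**Lemma 4.** *Under Assumptions 1–4, there are random sequences $y_t$ and $e_t$ such that, almost surely, $\max_i\|y_t-x_{i,t}\|\to0$ and, for all large $t$,*
$$y_{t+1}=y_t-\eta_t\Big(\frac1N\sum_ic_{i,t}g_{i,t}+e_t\Big),\qquad\|e_t\|\le(\sigma^p+1)\lambda_t^{1-p}. \tag{5}$$

*Proof:* See Appendix 6.3.

A single step can have length $\eta_t\lambda_t$, but convexity makes the outward motion much slower. A related estimate for one agent appears in [15].

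**Lemma 5.** *For a problem in $\mathcal P_r$ and under Assumption 4, $\|y_t\|=\mathcal O(1+S_t)$ almost surely.*

*Proof:* See Appendix 6.4.

The key step is that the threshold creates a barrier at distance $K\lambda_t^{2r}$, for an arbitrarily large constant $K$. The freedom in $K$ is what settles the critical schedules.

**Lemma 6.** *For a problem in $\mathcal P_r$ and under Assumption 4, the following holds almost surely. For every $K\ge1$ and all sufficiently large $n$,*
$$\|y_n\|\le K\lambda_n^{2r}\quad\Longrightarrow\quad\sup_{t\ge n}\|y_t\|\le2K\lambda_n^{2r}.$$

*Proof:* See Appendix 6.5.

The proof looks at the problem on a large scale, in the spirit of Borkar and Meyn [16]. The rescaled drift is unbounded in our setting, so we use finitely many local Lyapunov functions in place of a limiting differential equation. Lemmas 5 and 6 lead to the first main result.

**Theorem 1.** *Let $r\in\{1,p\}$ and let Assumption 4 hold. If*
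$$\limsup_{t\to\infty}\frac{\lambda_t^{2r}}{S_t}>0, \tag{6}$$
*then algorithm (2) converges on every problem in $\mathcal P_r$.*

The second main result shows that the exponent $2r$ is sharp.

**Theorem 2.** *Take Example 1 of Section 4 if $r=1$ and Example 2 if $r=p$, over any three-agent network satisfying Assumption 3. Let Assumption 4 hold, and suppose that*
$$\lambda_t^{2r}=\mathcal O(S_t^{1-\varepsilon})\quad\text{for some }\varepsilon\in(0,1). \tag{7}$$
*If $U$ is large enough and all initial states are within distance $1$ of $(3U,0)$, then with probability at least $1-e^{-U}$,*
$$\|x_{i,t}\|\to\infty\quad\text{and}\quad f(x_{i,t})\to\infty\qquad\text{for every }i.$$

*Proofs:* See Appendices 6.6 and 6.7.

**Corollary 1.** *Let $\eta_t=\eta t^{-\kappa}$ and $\lambda_t=\lambda t^\alpha$, where $0<\alpha<\kappa\le1$ and $\eta,\lambda>0$ are arbitrary.*

(a) *Algorithm (2) converges on every problem in $\mathcal P_1$ if and only if $2\alpha+\kappa\ge1$.*

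(b) *It converges on every problem in $\mathcal P_p$ if and only if $(3p-1)\alpha+\kappa\ge1$.*

*Proof:* Put $\omega=1-\kappa-(r-1)\alpha$. Then $S_t$ has order $t^\omega$ if $\omega>0$, and $S_t=\mathcal O(\log t)$ otherwise. Hence (6) holds when $2r\alpha\ge\omega$, and (7) holds when $2r\alpha<\omega$. Finally, $2r\alpha\ge\omega$ is equivalent to $(3r-1)\alpha+\kappa\ge1$. ∎

**Remark 2.** With $\kappa=1/2$, one needs $\alpha\ge1/4$ in general and $\alpha\ge1/(6p-2)$ for nonnegative losses. By Theorem 2, polylogarithmically growing thresholds fail in both classes for every $\kappa\in(0,1)$. For a given schedule, multiplying the threshold by a large constant does not help.

The escape requires both different local functions and a lack of strong convexity.

**Proposition 1.** *Under Assumptions 1–4, algorithm (2) converges without condition (6) if $f_1=\dots=f_N$ (in particular, if $N=1$), or if $f$ is strongly convex.*

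*Proof:* See Appendix 6.8.

Once the states are known to be bounded, a rate follows by a standard argument.

**Corollary 2.** *Under Assumptions 1–3, let $\lambda_t=\lambda t^{1/p}$ and $\eta_t=\eta t^{-1/p}(1+\log t)^{-3}$ with arbitrary $\eta,\lambda>0$. Then, almost surely,*
$$\frac1T\sum_{t=1}^T\big(f(\bar x_t)-f^*\big)=o\big(T^{-\frac{p-1}p}\log^3T\big).$$

*Proof:* See Appendix 6.9.

**Remark 3.** Every schedule of [4] with $\kappa<1$ satisfies Assumption 4 and (6), because $\kappa\ge\alpha+\frac12$ and $\kappa\ge1-\alpha$. When $X^*$ is bounded, none of the restrictions on its constants is therefore needed for almost sure convergence. The exponent in Corollary 2 is twice that of [4]. Our statement is asymptotic, whereas the bound in [4] is explicit in the confidence level.

## 4 Examples

This section constructs the two problems of Theorem 2. They are treated analytically, and no numerical experiment is used. In both, $N=3$, $L=1$ and $x=(u,v)\in\mathbb R^2$.

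The function $\psi(s)=1-1/\log(e+s)$ is concave and increasing on $[0,\infty)$, with range $[0,1)$. Define the closed convex set
$$\Omega=\{(q_1,q_2):q_2\ge0,\ 0\le q_1\le\psi(q_2)\},$$
and let $\Omega'$ be its reflection in the horizontal axis. Agents 1 and 2 observe exact gradients of
$$f_1(x)=\max_{q\in\Omega}\Big(\langle q,x\rangle-\frac12\|q\|^2\Big),\qquad f_2(u,v)=f_1(u,-v).$$
These functions are convex and nonnegative, and they vanish at the origin. Their gradients are $\Pi_\Omega$ and $\Pi_{\Omega'}$, which are $1$-Lipschitz. The set $\Omega+\Omega'$ contains $(0,2)\times\mathbb R$. Using its four points $(1\pm\frac12,\pm1)$, we find a constant $C_0$ such that
$$f_1(u,v)+f_2(u,v)-u\ge\tfrac12|u|+|v|-C_0. \tag{8}$$

**Example 1.** Agent 3 has $f_3(u,v)=-u$ and observes exact gradients. By (8), Assumption 2 holds. Up to sign and scaling, $f$ is the Lagrange dual of the resource allocation problem
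$$\min\ \tfrac12\|q\|^2+\tfrac12\|q'\|^2\quad\text{subject to}\quad q+q'=(1,0),\quad q\in\Omega,\quad q'\in\Omega'.$$
Agents 1 and 2 are producers, agent 3 holds the demand, and $x$ is the price. Since there is no noise, the escape in Theorem 2 is deterministic.

**Example 2.** Agent 3 has $f_3(u,v)=\frac12\max\{-u,0\}^2$. Its noise is $\xi_{3,t}=(X_t-\mathbb EX_1,0)$, where the $X_t\ge0$ are independent and
$$\mathbb P(X_t>s)=(1+s)^{-p}\log^{-2}(e+s),\qquad s\ge0.$$
This law has a finite $p$-th moment. Since $f_3\ge-u-\frac12$, inequality (8) gives Assumption 2. All three functions are nonnegative and are minimized at the origin.

The mechanism can be described informally. Near $(R,0)$, agents 1 and 2 have opposite vertical gradients of size about $\sqrt R/\log R$, and they pull toward the origin with horizontal components close to $1$. The vertical components cancel, but they trigger clipping, which reduces the pull to roughly $\lambda_t/\sqrt R$. Agent 3 pushes outward with strength roughly $\lambda_t^{1-r}$, through its gradient in Example 1 and through its clipping bias in Example 2. Up to logarithms, the push wins beyond $R=\lambda_t^{2r}$ and carries the states a distance $S_t$. Conditions (6) and (7) compare these two lengths.

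## 5 Conclusion

In a network, a threshold that tends to infinity does not by itself make clipped stochastic gradient descent converge. For polynomial schedules with $0<\alpha<\kappa\le1$, the exact requirement is $2\alpha+\kappa\ge1$, or $(3p-1)\alpha+\kappa\ge1$ when the local functions are bounded below. Under this requirement, no constant has to be tuned.

Three questions are left open. General schedules that satisfy neither (6) nor (7) are not classified. Unbounded solution sets are not covered. Finally, Lemma 6 uses compactness and gives no explicit bound on the length of the transient.

## 6 Appendix

### 6.1 Proof of Lemma 2

Unrolling (2) and (3) gives
$$x_{i,t}-\bar x_t=\sum_j\Big([\Phi(t,1)]_{ij}-\frac1N\Big)(x_{j,1}-\bar x_1)-\sum_{l=1}^{t-1}\eta_l\sum_j\Big([\Phi(t,l+1)]_{ij}-\frac1N\Big)\tilde g_{j,l}.$$
Lemma 1 yields the bound. The last assertion follows from $\eta_l\|\tilde g_{j,l}\|\le\eta_l\lambda_l\to0$. ∎

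### 6.2 Proof of Lemma 3

We drop the indices and the conditioning. The function $\varphi(g)=\lambda/\max\{\lambda,\|g\|\}$ takes values in $(0,1]$ and is $1/\lambda$-Lipschitz. Since $\mathbb E\xi=0$,
$$\mathbb E\tilde g-cg=\mathbb E\big[(\varphi(g+\xi)-\varphi(g))\,\xi\big].$$
We have $|\varphi(g+\xi)-\varphi(g)|\le\min\{1,\|\xi\|/\lambda\}\le(\|\xi\|/\lambda)^{p-1}$, which proves (a).

Part (b) follows from $\varphi(g+\xi)\ge\lambda/(\max\{\lambda,\|g\|\}+\|\xi\|)$, Jensen's inequality and $\mathbb E\|\xi\|\le\sigma$.

Clipping is the projection onto a ball. The variance in (c) is therefore at most
$$\mathbb E\|\tilde g-\operatorname{clip}_\lambda(g)\|^2\le\mathbb E\min\{\|\xi\|,2\lambda\}^2\le\sigma^p(2\lambda)^{2-p}\le2\sigma^p\lambda^{2-p}.\qquad∎$$

### 6.3 Proof of Lemma 4

Put $\zeta_t=\frac1N\sum_i(\tilde g_{i,t}-\mathbb E[\tilde g_{i,t}|\mathcal F_t])$ and $\mu_t=\eta_t\lambda_t^{1-p}$. By (3) and Lemma 3,
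$$\bar x_{t+1}=\bar x_t-\eta_t\Big(\frac1N\sum_ic_{i,t}g_{i,t}+e_t^0+\zeta_t\Big),\qquad\|e_t^0\|\le\sigma^p\lambda_t^{1-p}.$$
The martingale differences $\eta_t\zeta_t$ satisfy
$$\|\eta_t\zeta_t\|\le2\eta_t\lambda_t,\qquad\mathbb E[\|\eta_t\zeta_t\|^2|\mathcal F_t]\le2\sigma^p\eta_t\lambda_t\mu_t.$$
By Lemma 2, it suffices to obtain (5) with $y_t-\bar x_t\to0$.

If $\sum_t\mu_t<\infty$, the partial sums of $\sum_t\eta_t\zeta_t$ form an $L^2$-bounded martingale, which converges almost surely. Take $y_t=\bar x_t-\sum_{s\ge t}\eta_s\zeta_s$ and $e_t=e_t^0$.

If $\sum_t\mu_t=\infty$, partition time into consecutive intervals $I_1,I_2,\dots$ such that $m_k=\sum_{t\in I_k}\mu_t$ lies in $[1,m]$, where $m=1+\sup_t\mu_t$. Since $\min I_k\ge k$, Assumption 4 gives $\epsilon_k:=\max_{t\in I_k}\eta_t\lambda_t=o(1/\log k)$. Let $Z_k=\sum_{t\in I_k}\eta_t\zeta_t$, and let $Z_k^*$ be the largest norm of a partial sum of $Z_k$. Set $Z_0=0$ and $Z_0^*=0$.

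We use Freedman's inequality [17]. If a real martingale starts at zero, has increments bounded by $b$ and has total conditional variance at most $v$, then its absolute value reaches $a>0$ with probability at most $2\exp(-a^2/(2v+2ab))$. Applying this to each coordinate gives
$$\mathbb P(Z_k^*\ge a\sqrt d)\le2d\exp\Big(-\frac{a^2}{4\epsilon_k(\sigma^pm+a)}\Big).$$
The right side is summable in $k$ for every $a>0$, so $Z_k^*\to0$ almost surely.

For $t\in I_k$, define
$$e_t^1=\frac{\lambda_t^{1-p}}{m_k}Z_{k-1},\qquad e_t=e_t^0+e_t^1,\qquad y_t=\bar x_t+\sum_{s<t}\eta_s(\zeta_s-e_s^1).$$
Then (5) holds for large $t$. Since $\sum_{t\in I_k}\eta_te_t^1=Z_{k-1}$, the completed blocks telescope. Hence $\|y_t-\bar x_t\|\le Z_{k-1}^*+Z_k^*$ for $t\in I_k$. ∎

### 6.4 Proof of Lemma 5

Fix a sample path on which Lemma 4 holds, and translate so that $0\in X^*$. We first derive estimates that are also used later.

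**Normalization.** If $r=1$, let $\ell_i=\nabla f_i(0)$ and $h_i(x)=f_i(x)-f_i(0)-\langle\ell_i,x\rangle$. If $r=p$, let $\ell_i=0$ and $h_i=f_i-\inf f_i$. In both cases, $\sum_i\ell_i=0$, each $h_i$ is nonnegative, convex and $L$-smooth, and $\frac1N\sum_ih_i-f$ is constant.

Suppressing the time index, write $x_i=x_{i,t}$, $c_i=c_{i,t}$ and $s_i=\|\nabla h_i(x_i)\|$. Then (5) becomes
$$y_{t+1}=y_t-\eta_tG_t,\qquad G_t=\frac1N\sum_ic_i\nabla h_i(x_i)+E_t,\qquad E_t=e_t+\frac1N\sum_i(c_i-1)\ell_i.$$
For large $t$, Lemma 3(b) gives
$$c_i\ge\frac{\lambda}{2(\lambda+s_i)}\qquad\text{for every }\lambda\in(0,\lambda_t]. \tag{9}$$
It also gives $1-c_i\le\sigma/\lambda_t\le\sigma\lambda_t^{1-p}$ whenever $s_i\le\lambda_t/2$. Thus, for a constant $C>0$ and all large $t$,
$$\|E_t\|\le C\lambda_t^{1-r},\qquad\text{and}\qquad\|E_t\|\le C\lambda_t^{1-p}\ \text{ if }\max_is_i\le\lambda_t/2. \tag{10}$$
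From now on, $t$ is also so large that
$$\lambda_t\ge1,\quad\|y_t-x_i\|\le1,\quad\|y_{t+1}-y_t\|\le1,\quad\eta_t\le\tfrac1{16L},\quad\eta_t\|E_t\|^2\le1.$$

**Two lower bounds.** Let $P,Q>0$ and $0<\lambda\le\lambda_t$. By (9), $c_i\ge1/4$ when $s_i\le\lambda$, and $c_i\ge\lambda/(4s_i)$ otherwise. Since $P+Qs_i^2\ge2s_i\sqrt{PQ}$, we obtain
$$c_i(P+Qs_i^2)\ge\min\Big\{\frac P4,\ \frac\lambda2\sqrt{PQ}\Big\}. \tag{11}$$

Nonnegativity and smoothness give $s_i^2\le2Lh_i(x_i)$. Hence $h_i(y_t)\le h_i(x_i)+s_i+L/2\le2h_i(x_i)+L$. As $f$ grows at least linearly, there are $a,R_0>0$ such that
$$\max_jh_j(x_j)\ge a\|y_t\|\qquad\text{whenever }\|y_t\|\ge R_0. \tag{12}$$

**A descent inequality.** A convex $L$-smooth function satisfies
$$h_i(0)\ge h_i(x_i)-\langle\nabla h_i(x_i),x_i\rangle+\frac1{2L}\|\nabla h_i(x_i)-\nabla h_i(0)\|^2.$$
The squared norm is at least $s_i^2/2-\|\nabla h_i(0)\|^2$. Moreover, $\langle\nabla h_i(x_i),y_t-x_i\rangle\ge-s_i\ge-s_i^2/(8L)-2L$. Therefore, for a constant $A_0\ge0$,
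$$\langle\nabla h_i(x_i),y_t\rangle\ge h_i(x_i)+\frac{s_i^2}{8L}-A_0.$$

Define the positively homogeneous function $H_i(w)=\sup_x\langle\nabla h_i(x),w\rangle$, which may equal $+\infty$. For $m\ge0$ and $w\in\mathbb R^d$, let $V(y)=\frac12\|y\|^2+\frac m2\|y-w\|^2$. Then
$$\frac{V(y_t)-V(y_{t+1})}{\eta_t}=\langle G_t,(m+1)y_t-mw\rangle-\frac{(m+1)\eta_t}2\|G_t\|^2.$$
Since $c_i\le1$, we have $\frac{\eta_t}2\|G_t\|^2\le\frac1N\sum_i\frac{c_is_i^2}{16L}+1$. With $A=A_0+1$, it follows that
$$\frac{V(y_t)-V(y_{t+1})}{\eta_t}\ge\frac{\Gamma_t}N-(m+1)A-\|E_t\|\,\|\nabla V(y_t)\|, \tag{13}$$
where
$$\Gamma_t=\sum_ic_i\Big[(m+1)h_i(x_i)-mH_i(w)+\frac{(m+1)s_i^2}{16L}\Big].$$
The term $mH_i(w)$ is omitted when $m=0$.

**The growth bound.** Take $m=0$, so that every term of $\Gamma_t$ is nonnegative. By (12) and (11) with $\lambda=1$, there is $R_1$ such that $\Gamma_t\ge NA$ whenever $\|y_t\|\ge R_1$. In that case, (13) gives $\|y_{t+1}\|^2\le\|y_t\|^2+2\eta_t\|E_t\|\|y_t\|$, and so
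$$\|y_{t+1}\|\le\|y_t\|+C\eta_t\lambda_t^{1-r}.$$
Otherwise, $\|y_{t+1}\|\le R_1+1$. Summing over time proves the lemma. ∎

### 6.5 Proof of Lemma 6

We keep the notation of Appendix 6.4. Put $\lambda=\lambda_n$ and $R=K\lambda^{2r}$, so that $\lambda\sqrt R=R\lambda^{1-r}/\sqrt K$. For $t\ge n$, the bounds (10) remain true with $\lambda$ in place of $\lambda_t$. Fix $M\ge1$, independent of $n$, such that
$$\min\Big\{\frac M4,\ \sqrt{\frac M{64LK}},\ \sqrt{\frac{aM}{256LK}},\ \frac M{192LK}\Big\}\ge4NC. \tag{14}$$

**Step 1: a finite cover.** Let $1\le\|z\|\le2$. Call $z$ *regular* if $H_i(z)<\infty$ for all $i$, and *singular* otherwise.

Suppose that $\theta<H_i(z)$, and choose $x'$ with $\langle\nabla h_i(x'),z\rangle>\theta$. The tangent plane of $h_i$ at $x'$ shows that $h_i(x)\ge\theta R$ on the ball $\|x-Rz\|\le3\rho R$, provided that $\rho$ is small and $R$ is large.

Consequently, there is $\rho_z\in(0,\frac1{4M}]$ such that, for all large $R$ and all $x$ with $\|x-Rz\|\le3\rho_zR$,
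$$\begin{cases}(M+\frac12)h_i(x)\ge MRH_i(z)\ \text{ for all }i,&\text{if }z\text{ is regular},\\ h_j(x)\ge MR\ \text{ for one fixed }j=j(z),&\text{if }z\text{ is singular}.\end{cases} \tag{15}$$
Indeed, the first line is trivial when $H_i(z)\le0$, and otherwise we take $\theta=MH_i(z)/(M+\frac12)$. For the second line, we take $\theta=M$.

Finitely many open balls with centers $z$ and radii $\rho_z$ cover the annulus $1\le\|z\|\le2$. Take $n$ so large that (15) and $\rho_zR\ge1$ hold for all these centers, and that
$$R\ge2\max\{R_0,1\},\qquad(M+1)A\le CR\lambda^{1-p},\qquad4NC\lambda^{1-p}\le\frac a{16}. \tag{16}$$
This is possible because $R\lambda^{1-p}\ge\lambda\to\infty$.

**Step 2: local Lyapunov functions.** For each center $z$, let
$$V_z(y)=\tfrac12\|y\|^2+\tfrac{m_z}2\|y-Rz\|^2,$$
where $m_z=M$ if $z$ is regular and $m_z=0$ if $z$ is singular. We claim that
$$t\ge n\ \text{ and }\ \|y_t-Rz\|\le2\rho_zR\quad\Longrightarrow\quad V_z(y_{t+1})\le V_z(y_t). \tag{17}$$

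Under the hypothesis of (17), the bounds (15) apply to every $x_i$. We also have $\|y_t\|\ge R/2$ and $\|\nabla V_z(y_t)\|\le3R$. By (10), (13) and (16), it suffices to show $\Gamma_t\ge4NCR\lambda^{1-r}$. If $\max_is_i\le\lambda/2$, the weaker bound $\Gamma_t\ge4NCR\lambda^{1-p}$ is enough.

If $z$ is singular, then (15), (11) and (14) give
$$\Gamma_t\ge c_j\Big(MR+\frac{s_j^2}{16L}\Big)\ge R\lambda^{1-r}\min\Big\{\frac M4,\sqrt{\frac M{64LK}}\Big\}\ge4NCR\lambda^{1-r}.$$

If $z$ is regular, then (15) gives
$$\Gamma_t\ge\sum_ic_i\Big(\frac{h_i(x_i)}2+\frac{Ms_i^2}{16L}\Big).$$
By (12), some $j$ has $h_j(x_j)\ge aR/2$. Hence (11), (14) and (16) yield
$$\Gamma_t\ge R\min\Big\{\frac a{16},\ \lambda^{1-r}\sqrt{\frac{aM}{256LK}}\Big\}\ge4NCR\lambda^{1-p}.$$
This is sufficient unless $r=1$ and some $s_i>\lambda/2$. In that remaining case, (9) gives $c_is_i^2\ge\lambda^2/12=R/(12K)$. Therefore $\Gamma_t\ge MR/(192LK)\ge4NCR$, and (17) is proved.

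**Step 3: successive returns.** Consider any $t\ge n$ with $\|y_t\|\le R+1$. If $\|y_t\|<R$, then $\|y_{t+1}\|\le R+1$.

Otherwise, choose a center $z$ with $\|y_t-Rz\|\le\rho_zR$. Let $t'\le\infty$ be the first later time at which $\|y_{t'}-Rz\|>2\rho_zR$. By (17), every finite $s\in[t,t']$ satisfies
$$\|y_s\|^2+m_z\|y_s-Rz\|^2\le\|y_t\|^2+m_z\rho_z^2R^2.$$
The right side is at most $(R+1)^2+R^2/16\le4R^2$. If $t'<\infty$, taking $s=t'$ also gives $\|y_{t'}\|\le\|y_t\|\le R+1$.

Thus, after each visit to the ball of radius $R+1$, the sequence stays in the ball of radius $2R$ until its next visit, or forever. Induction from time $n$ completes the proof. ∎

### 6.6 Proof of Theorem 1

By Lemma 5 and (6), almost surely there is $K\ge1$ with $\|y_n\|\le K\lambda_n^{2r}$ for infinitely many $n$. Lemma 6 then shows that $y_t$ is bounded.

The gradients $g_{i,t}$ are therefore bounded, and Lemma 3(b) gives $c_{i,t}\to1$. By Lemma 4, $y_{t+1}=y_t-\eta_t(\nabla f(y_t)+o(1))$. With $d_t=\operatorname{dist}(y_t,X^*)$, convexity implies
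$$d_{t+1}^2\le d_t^2-2\eta_t\big(f(y_t)-f^*-o(1)\big).$$
Fix $\epsilon>0$. There is $m>0$ such that $f-f^*\ge m$ at all points at distance at least $\epsilon$ from $X^*$. For large $t$, we thus have $d_{t+1}^2\le d_t^2-m\eta_t$ whenever $d_t\ge\epsilon$. Since $\sum_t\eta_t=\infty$ and $d_{t+1}-d_t\to0$, it follows that $\limsup_td_t\le\epsilon$. Hence $d_t\to0$, and Lemma 4 transfers this to every $x_{i,t}$. ∎

### 6.7 Proof of Theorem 2

All constants in this proof are independent of $U$. Condition (7) implies $S_t\to\infty$ and $\log\lambda_t=\mathcal O(\log S_t)=\mathcal O(\log t)$. Put $\nu=\varepsilon/16$ and $\theta=\frac12-\nu$.

**Step 1: large gradients.** Let $u\ge1$ and $q=\Pi_\Omega(u,0)$. Then $\langle(u,0)-q,q'-q\rangle\le0$ for all $q'\in\Omega$. Take $q'=(\psi(q_2+h),q_2+h)$ with $h>0$. Since $q_1\le\psi(q_2)<1$, we get
$$(u-1)\big(\psi(q_2+h)-\psi(q_2)\big)\le q_2h.$$
Dividing by $h$ and letting $h\to0$ gives $u-1\le q_2(e+q_2)\log^2(e+q_2)$. Hence
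$$q_2\ge3u^\theta\qquad\text{for all large }u. \tag{18}$$

**Step 2: the outward push.** For large $t$, as long as the first coordinate of $x_{3,t}$ is nonnegative, we can write $\tilde g_{3,t}=(-b_t+\chi_t,0)$. In Example 1, $b_t=1$ and $\chi_t=0$. In Example 2, with $\mu=\mathbb EX_1$,
$$b_t=\int_{\lambda_t+\mu}^\infty\mathbb P(X_1>s)\,ds\ge\lambda_t\mathbb P(X_1>3\lambda_t),\qquad\chi_t=\min\{X_t-\mu,\lambda_t\}+b_t.$$
In both cases, the $\chi_t$ are independent and centered. For some $c>0$ and all large $t$,
$$\frac{c\lambda_t^{1-r}}{\log^2\lambda_t}\le b_t\le1,\qquad|\chi_t|\le2\lambda_t,\qquad\mathbb E\chi_t^2\le\sigma^p\lambda_t^{2-p}.$$
In particular, $\eta_t\mathbb E\chi_t^2/b_t=\mathcal O(\eta_t\lambda_t\log^2t)\to0$.

Fix $t_0$ such that these statements hold for all $t\ge t_0$, together with
$$\lambda_t\ge e,\qquad2\eta_t\lambda_t\le1,\qquad\eta_t\mathbb E\chi_t^2\le b_t/4,\qquad D_t\le1.$$
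Since $D_1\le2$, Lemma 2 allows $t_0$ to be independent of $U$. Define
$$T_t=\sum_{s=t_0}^{t-1}\eta_sb_s,\qquad U_t=U+\frac{T_t}{12}.$$

For large $t$, $T_t$ is at least a constant multiple of $S_t/\log^2S_t$, so $U_t\to\infty$. By (7), $\lambda_t/b_t=\mathcal O(S_t^{(1-\varepsilon)/2}\log^2S_t)$. Hence there is $C_1$ such that
$$\lambda_t\le C_1b_tU_t^{1/2-4\nu}\qquad\text{for all }t\ge t_0\text{ and }U\ge1. \tag{19}$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\eta_t\chi_t}\le e^{\eta_tb_t/4}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-U}$,
$$\sum_{s=t_0}^{t-1}\eta_s\chi_s\le\frac{T_t}4+U\qquad\text{for all }t\ge t_0. \tag{20}$$

**Step 3: induction.** Write $\bar x_t=(\bar u_t,\bar v_t)$. We show that, for large $U$ and on the event (20),
$$\bar u_t\ge U_t\quad\text{and}\quad|\bar v_t|\le U_t^\theta\qquad\text{for all }t\ge t_0. \tag{21}$$
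The point $\bar x_{t_0}$ lies within distance $1+\sum_{s<t_0}\eta_s\lambda_s$ of $(3U,0)$. For large $U$, this gives $\bar u_{t_0}\ge2U$ and $|\bar v_{t_0}|\le U^\theta$.

Suppose that (21) holds at all times $s\in[t_0,t]$. At each such time, every $x_{i,s}$ has a nonnegative first coordinate and lies within distance $2U_s^\theta$ of $(\bar u_s,0)$. By (18) and the Lipschitz property, the second coordinates of $g_{1,s}$ and $g_{2,s}$ have opposite signs and absolute values at least $U_s^\theta$. Their first coordinates lie in $[0,1]$.

For large $U$, inequality (19) gives $\lambda_sU_s^{-\theta}\le C_1b_sU^{-3\nu}\le b_s/4<1$, so both gradients are clipped. After clipping, their first coordinates lie in $[0,b_s/4]$. Their second coordinates have opposite signs and absolute values in $[\lambda_s(1-U_s^{-2\theta}),\lambda_s]$. By (3),
$$\bar u_{s+1}-\bar u_s\ge\frac{\eta_s}3\Big(\frac{b_s}2-\chi_s\Big),\qquad|\bar v_{s+1}-\bar v_s|\le\eta_s\lambda_sU_s^{-2\theta}.$$

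Summing the first inequality and using (20), we obtain
$$\bar u_{t+1}\ge2U+\frac13\Big(\frac{T_{t+1}}4-U\Big)\ge U_{t+1}.$$
For the second coordinate, (19) and $U_{t+1}\le2U_t$ give
$$\eta_t\lambda_tU_t^{-2\theta}\le12C_1U_t^{\theta-1-\nu}(U_{t+1}-U_t)\le\theta(2U_t)^{\theta-1}(U_{t+1}-U_t)\le U_{t+1}^\theta-U_t^\theta,$$
provided that $12C_1U^{-\nu}\le\theta2^{\theta-1}$. This proves (21).

Thus $\bar u_t\to\infty$. Since $D_t\le1$, every $\|x_{i,t}\|$ tends to infinity, and (8) gives $f(x_{i,t})\to\infty$. ∎

### 6.8 Proof of Proposition 1

By Appendix 6.6, it suffices to show that $y_t$ is bounded. We use the notation of Appendix 6.4 with $r=1$.

Suppose that all $f_i$ equal $f$, and put $\bar c=\frac1N\sum_ic_i$. Lemma 4 gives $G_t=\bar c\,\nabla f(y_t)+o(1)$. By convexity and linear growth, $\|\nabla f\|\ge a'>0$ outside some ball. For large $t$ and $y_t$ outside this ball, Lemma 3(b) gives $\bar c\,\|\nabla f(y_t)\|\ge a'/2$. Hence $\|G_t-\bar c\,\nabla f(y_t)\|\le\frac12\bar c\,\|\nabla f(y_t)\|$ for large $t$. Smoothness and $\eta_t\le1/(16L)$ then imply $f(y_{t+1})\le f(y_t)$. The steps have length at most $1$ and the sublevel sets of $f$ are bounded, so $y_t$ is bounded.

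If $f$ is strongly convex, (12) improves to $\max_jh_j(x_j)\ge a'\|y_t\|^2$ for some $a'>0$ and large $\|y_t\|$. With $m=0$, inequality (11) gives
$$\Gamma_t\ge\min\Big\{\frac{a'\|y_t\|^2}4,\ \frac{\lambda_t\|y_t\|}8\sqrt{\frac{a'}L}\Big\}\ge N(A+C\|y_t\|)$$
once $t$ and $\|y_t\|$ are large. By (13), $\|y_{t+1}\|\le\|y_t\|$ at those times, and $y_t$ is again bounded. ∎

### 6.9 Proof of Corollary 2

The schedule satisfies Assumption 4 and (6) with $r=1$. Moreover, $\sum_t\eta_t\lambda_t^{1-p}$ and $\sum_t\eta_t^2\lambda_t^{2-p}$ are finite. Assume that $0\in X^*$, fix an integer $n$, and let $\tau$ be the first time at which $\max_i\|x_{i,t}\|>n$.

On $\{t<\tau\}$, the exact gradients are bounded. With constants depending on $n$, Lemma 3 gives
$$\|\mathbb E[\tilde g_{i,t}|\mathcal F_t]-g_{i,t}\|=\mathcal O(\lambda_t^{1-p}),\qquad\mathbb E[\|\tilde g_{i,t}\|^2|\mathcal F_t]=\mathcal O(\lambda_t^{2-p}).$$
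As in [4], convexity and smoothness give $\langle g_{i,t},\bar x_t\rangle\ge f_i(\bar x_t)-f_i(0)-\frac L2D_t^2$. Therefore, on $\{t<\tau\}$,
$$\mathbb E[\|\bar x_{t+1}\|^2|\mathcal F_t]\le\|\bar x_t\|^2-2\eta_t\big(f(\bar x_t)-f^*\big)+L\eta_tD_t^2+\mathcal O\big(\eta_t\lambda_t^{1-p}+\eta_t^2\lambda_t^{2-p}\big).$$

By Lemma 2 and Young's convolution inequality, $\sum_{t<\tau}D_t^2$ is at most a constant multiple of $1+\sum_{t<\tau}\eta_t^2\max_j\|\tilde g_{j,t}\|^2$. This quantity has finite expectation. Summing the preceding inequality thus yields
$$\mathbb E\sum_{t<\tau}\eta_t\big(f(\bar x_t)-f^*\big)<\infty.$$
By Theorem 1, almost surely $\tau=\infty$ for some $n$. Hence $\sum_t\eta_t(f(\bar x_t)-f^*)<\infty$ almost surely. Kronecker's lemma gives $\eta_T\sum_{t\le T}(f(\bar x_t)-f^*)\to0$, which is the claim. ∎
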